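# ON THE BEST RANK OF AN INDIVIDUAL SEQUENCE UNDER FINITE-STATE ORDERING AND DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state source ranks the strings of length $n$ by their probabilities. We ask how near the top of this list an arbitrary string can be placed by a unifilar source with $k$ states, chosen for that string and not required to be ergodic. For a fixed alphabet of $\alpha\ge2$ letters and $k\sim\kappa n/\log_2 n$, we show that the best rank of the worst string is $2^{n\Phi(\kappa)+o(n)}$, where $\Phi(\kappa)$ is the maximum of $\log_2\beta-(\beta-1)\kappa$ over $\beta=1,\dots,\alpha$. The threshold for giving every string a subexponential rank is therefore $n/\log_2 n$ states, whatever the alphabet. We use this result to find the critical number of states beyond which a universal discriminator must accept every input.

## SUMMARY

Fix an alphabet $A$ of $\alpha\ge2$ letters. A finite-state machine (FSM) consists of a set $S$ of states, an initial state $z_0$, and a next-state function $f:S\times A\to S$. On input $x=x_1\cdots x_n$ it passes through the states $z_i=f(z_{i-1},x_i)$. An FSM together with conditional probabilities $p(a|z)$ is a unifilar source $\theta$, with

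$$P_\theta(x)=\prod_{i=1}^n p(x_i|z_{i-1}).$$

We allow zero probabilities and do not assume ergodicity. Let $M_\theta(x)$ be the rank of $x$ when $A^n$ is listed by decreasing probability, with ties in lexicographic order. An FSM together with a real function $g$ on $S\times A$ and a threshold is a discriminator. It accepts $x$ if $\sum_i g(z_{i-1},x_i)$ exceeds the threshold. Logarithms are to the base 2.

Weinberger, Ziv and Lempel [1] showed that one ordering can compete with all $k$-state sources, and one discriminator with all $k$-state discriminators, at a cost polynomial in $n$ when $k$ is fixed. Finer results for fixed parametric families appear in [2], [3]. Here we fix the string and ask what the competing machines can do for it. Over all machines with at most $k$ states, define

$$M_k(x)=\min_\theta M_\theta(x),\qquad P_k(x)=\max_\theta P_\theta(x),$$

and let $R_k(x)$ be the least number of $n$-tuples accepted by a discriminator that accepts $x$. At most $1/P_\theta(x)$ strings are as likely as $x$ or more so. A discriminator accepts exactly these strings if $g=\log p$, with $\log 0$ replaced by a sufficiently negative number. Hence

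$$M_k(x)\le 1/P_k(x),\qquad R_k(x)\le 1/P_k(x). \tag{1}$$

Machines that grow with $n$ were considered by Merhav and Ziv [4]. In a lossy coding problem, they showed that $n^\gamma$ states can be matched universally for $\gamma<1$ but not for $\gamma>1$. A related result for context trees is in [5]. For automata without an accumulator, the number of states needed to accept $x$ alone in $A^n$ is the automatic complexity of [6]. It is at least $(1/2-o(1))n$ for almost all binary strings [7]. Kjos-Hanssen [8] allowed a nondeterministic automaton to accept exponentially many strings besides $x$, and gave upper bounds on its size that are proportional to $n$. We know of no earlier determination of the worst case of $M_k$, $R_k$ or $P_k$. Let

$$\Phi(\kappa)=\max_{\beta\in\{1,\dots,\alpha\}}\,[\log\beta-(\beta-1)\kappa].$$

**Theorem 1:** If $(k\log n)/n\to\kappa\in[0,\infty)$, then each of

$$\frac1n\max_{x\in A^n}\log M_k(x),\qquad \frac1n\max_{x\in A^n}\log R_k(x),\qquad \frac1n\max_{x\in A^n}\log\frac1{P_k(x)}$$

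tends to $\Phi(\kappa)$.

For every alphabet, $\Phi(\kappa)=0$ if and only if $\kappa\ge1$. The lower bound in Theorem 1 is a standard count of machines, applied to strings over $\beta$ of the letters. The main task is to show that no string is harder than these. We do this through a bound for individual sequences.

Write $x(a,b]=x_{a+1}\cdots x_b$, and let $N(v)$ be the number of cyclic occurrences of the word $v$ in $x$, with $N(v)=n$ for the empty word. Put $w=\lceil(\log n)^{0.3}\rceil$. For multiples $t$ of $w$ with $0\le t\le n-w$, call $u_t=x(t,t+w]$ a *cell*, and define its local entropy by

$$\eta_t=\min\left\{\frac1w\log\frac n{N(u_t)},\ \log\alpha\right\}.$$

Let $\phi$ be the piecewise linear function on $[0,\log\alpha]$ with nodes $\phi(\log\beta)=\beta-1$, $\beta=1,\dots,\alpha$. It is increasing and convex, and $\phi(h)\ge h$.

**Theorem 2:** If $(k\log n)/n\to\kappa\in(0,\infty)$, then, uniformly in $x\in A^n$,

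$$\log\frac1{P_k(x)}\le w\sum_t\big(\eta_t-\kappa\phi(\eta_t)\big)^+ +o(n). \tag{2}$$

In particular, if $\hat H(x|S)$ is the conditional empirical entropy of $x$, in bits per letter, with respect to any fixed FSM, then

$$\log\frac1{P_k(x)}\le(1-\kappa)^+\,n\hat H(x|S)+o(n). \tag{3}$$

For a uniformly random string, all the $\eta_t$ equal $\log\alpha-o(1)$ with probability tending to one. In this special case, (2) and Lemma 1 below give the exponent $(\log\alpha-(\alpha-1)\kappa)^+$. This is strictly less than $\Phi(\kappa)$ when $\alpha\ge3$ and $\log\frac{\alpha}{\alpha-1}<\kappa<1$. In that range, random strings over a suitable smaller alphabet are exponentially harder to rank than random strings over $A$. This contrasts with Boolean circuits, where almost all functions are asymptotically as hard as the worst one [9].

The idea behind Theorem 2 is as follows. A transition that $x$ uses only once determines the current position. It can therefore lead to a state that dictates a word carrying about $\log n$ bits. Near a cell of entropy $h$, such transitions can be supplied at a cost of $1/\phi(h)$ states each. The difficulty is that many positions must share the states that dictate a word, and in an arbitrary string these positions need not separate quickly afterwards. We regroup them by means of a random covering graph.

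Finally, we consider discrimination. Given $\lambda\in(0,1)$, call $S_U(\lambda)\subseteq A^n$ *universal for $k$ states* if it contains the accepted set of every discriminator with at most $k$ states that accepts at most $\alpha^{(1-\lambda)n}$ strings. This is the containment condition of [1], with an upper bound on the size of the accepted set in place of an exact size. Put

$$\kappa^*(\lambda)=\max_{\beta\in\{2,\dots,\alpha\}}\frac{\log\beta-(1-\lambda)\log\alpha}{\beta-1}.$$

**Theorem 3:** Let $(k\log n)/n\to\kappa\in[0,\infty)$.

a) If $\kappa>\kappa^*(\lambda)$, then for all large $n$ the only universal set is $A^n$.

b) If $\kappa<\kappa^*(\lambda)$ and $\beta$ attains the maximum, then the smallest universal set contains a vanishing fraction of the strings over any given $\beta$ letters.

## PROOFS

**Lemma 1:** Let $(k\log n)/n\to\kappa<\infty$, and let $A'\subseteq A$ have $\beta$ letters. For every $m\ge1$, at most $m\,2^{(\beta-1)\kappa n+o(n)}$ strings $x\in(A')^n$ satisfy $\min\{M_k(x),R_k(x)\}\le m$.

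*Proof:* Restrict the machine to $A'$ and to the states then reachable from $z_0$. If there are $j$ of them, the $(j-1)!$ labelings of the noninitial states give different transition tables. Up to isomorphism, the number of restricted machines is thus at most

$$\sum_{j\le k}\frac{j^{\beta j}}{(j-1)!}\le 2^{(\beta-1)\kappa n+o(n)}.$$

Each one divides $(A')^n$, according to transition counts, into at most $\binom{n+\beta k}{\beta k}=2^{o(n)}$ classes. The probability and the accumulated output are constant on a class. So a string as in the statement is among the lexicographically first $m$ members of one of these classes. ∎

A *tree* is a nonempty prefix-closed set of words of length less than $w$. A word $u\in A^w$ *leaves* the tree at its shortest prefix that is not in the tree.

**Lemma 2:** Let $G\ge1$ be an integer, let $0<h\le\log\alpha$, and let $U\subseteq A^w$ satisfy $|U|\ge4\alpha Gw\,2^{wh}$. There are a tree $T$ with $|T|\le Gw$ and a set $U_T\subseteq U$ with $|U_T|\ge Gw\,\phi(h)$ whose members leave $T$ at distinct prefixes.

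*Proof:* Call a word large if it is a prefix of more than $|U|/(2G)$ members of $U$. The empty word is large, no word of length $w$ is large, and at most $2G$ words of each length are large. Hence at most $2\alpha Gw$ words are minimal among those that are not large, and they partition $U$ by prefix. The parts with fewer than $2^{wh}$ members cover at most half of $U$. We can therefore select $G$ parts with at least $2^{wh}$ members each.

For a selected part $V$, let $\beta(v)$ be the number of letters $a$ such that $va$ is a prefix of a member of $V$. With $v$ ranging over the proper prefixes of $u$,

$$\sum_{u\in V}\prod_v\frac1{\beta(v)}=1.$$

Thus some $u\in V$ has $\sum_v\log\beta(v)\ge wh$. By convexity of $\phi$, it has $\sum_v(\beta(v)-1)\ge w\phi(h)$.

Put the proper prefixes $v$ of this $u$ in $T$. For each of the $\beta(v)-1$ extensions $va$ that depart from $u$, put in $U_T$ one member of $V$ beginning with $va$. Do this for all $G$ parts. Their defining prefixes are incomparable, so each chosen member leaves $T$ exactly at its own $va$. ∎

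Next, consider a finite acyclic directed graph, with parallel edges allowed. A *lift* replaces each vertex by a number of copies. For each edge $b\to b'$ and each copy of $b$, the lift has one edge, with the same label, to some copy of $b'$. A lift of a deterministic machine is therefore deterministic.

Suppose we are given $B$ paths, called *routes*, not necessarily distinct. Each has between 1 and $\ell$ edges, ends at a sink, and carries a mark. At most $\mu_T$ routes with the same mark end at the sink $T$. For a non-sink $b$, let $c_b$ be the largest number of routes through $b$ that have the same mark and coincide from $b$ onward. Assume that every vertex lies on a route.

**Lemma 3:** Let $0<\epsilon\le1$ and let $\Gamma\ge1$ be an integer. There is a lift with $\Gamma c_b$ copies of each non-sink $b$ and $\lceil(1+\epsilon)\mu_T\rceil$ copies of each sink $T$, in which all but $B\ell/(2\epsilon\Gamma)$ of the routes can be lifted so that no two with the same mark end at the same vertex.

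*Proof:* We use a collision estimate, as in the leftover hash lemma [10]. Choose the targets of all lifted edges independently and uniformly. Fix the class $C$ of routes with a given sink $T$ and a given mark, and let $m$ be the number of copies of $T$. For $\pi\in C$, let $F_j(\pi)$ be the fraction of copies of its first vertex from which $\pi$ leads to copy $j$ of $T$. Put $F_j=\sum_{\pi\in C}F_j(\pi)$ and $\bar F=|C|/m$, so that $\bar F\le1-\epsilon/2$.

Start $\pi,\pi'\in C$ at independent uniform copies, and let $b_0,\dots,b_s=T$ be their longest common terminal path. At $b_0$, either one route begins or the two enter by different edges. The two walks therefore meet there with probability equal to the reciprocal of the number of copies of $b_0$. If they are apart at $b_{i-1}$, the same holds at $b_i$, since by acyclicity the relevant random choices have not been used before. Hence they end together with probability at most

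$$\frac1m+\sum_{i<s}\frac1{\Gamma c_{b_i}}.$$

For fixed $\pi$, a vertex $b$ appears in this sum for at most $c_b$ routes $\pi'$. It follows that $E\sum_jF_j^2\le|C|^2/m+|C|\ell/\Gamma$, that is,

$$E\sum_j(F_j-\bar F)^2\le|C|\ell/\Gamma.$$

If $F_j\ge1$, then $(F_j-\bar F)^2\ge4(F_j-1)(1-\bar F)\ge2\epsilon(F_j-1)$. So in some lift the sum of $(F_j-1)^+$ over all classes and copies is at most $B\ell/(2\epsilon\Gamma)$.

In that lift, the weights $F_j(\pi)/\max\{1,F_j\}$ form a fractional matching of routes to pairs (sink copy, mark), of size at least $B-B\ell/(2\epsilon\Gamma)$. The graph is bipartite, so it has an integral matching at least as large. ∎

*Proof of Theorem 2:* We construct a source with $(\kappa+o(1))n/\log n$ states whose probability for $x$ obeys the bound (2). This suffices, because we can apply the construction with $\kappa'<\kappa$ and let $\kappa'\to\kappa$. All estimates below are uniform in $x$. Put

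$$\nu=\log n,\quad \sigma=\lceil(\log\nu)^2\rceil,\quad D=2^{\lceil\nu^{0.4}\rceil},\quad r=w\lceil\nu^{0.4}\rceil,\quad \Gamma=\lceil\nu^{20}\rceil.$$

Thus $2^\sigma$ outgrows every fixed power of $\nu$, and $D$ outgrows every fixed power of $2^w$. Let

$$h_t=\frac1w\lfloor w\eta_t-\sigma\rfloor^+,\qquad W=w\sum_t\big(h_t-\kappa\phi(h_t)\big)^+.$$

Since $h_t=\eta_t-o(1)$, the right side of (2) is $W+o(n)$.

*Step 1: Blocks and rows.* Let $q=\lfloor\sqrt{\log\nu}\rfloor$ and $L_i=w\lceil\nu^{0.8}\rceil q^i$ for $0\le i\le q$. Cut the first $L_q\lfloor n/L_q\rfloor$ letters into blocks of length $L_i$, and let $\psi(i,j)$ be the fraction of these blocks $v$ with $N(v)>D^j$. This is nonincreasing in both arguments. By averaging, some $0\le i,j<q$ satisfy

$$[\psi(i,j)-\psi(i+1,j)]+[\psi(i,j)-\psi(i,j+1)]\le2/q. \tag{4}$$

Set $L=L_i=\nu^{1.1+o(1)}$ and $\tau=D^j$, so that $\log\tau=o(\nu^{0.5})$. From now on $x$ is cut into blocks of length $L$. A block $v$ is *rare* if $N(v)\le\tau$, and *frequent* if $N(v)>\tau D$. There are at most $n/(\tau D)$ distinct frequent blocks. By (4), only $o(n/L)$ blocks are neither rare nor frequent.

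Group the blocks into *rows* of length $\ell=L\lceil\nu^2\rceil\le\nu^4$. Fewer than $\ell$ final letters are left outside the rows. A *run* is a maximal sequence of consecutive rare blocks within a row. The first rare block of a row, if there is one, is its *anchor*.

A non-rare block followed by a rare one either is the last block of its $L_{i+1}$-block, or lies in an $L_{i+1}$-block $v$ with $N(v)\le\tau$. By (4), there are therefore only $o(n/L)$ runs.

Write $I(y|v)=\log[N(v)/N(vy)]$. Fix the lengths of $v$ and $y$, and let $Q(y|v)$ be any conditional distribution. The usual competitive inequality for code lengths [11] takes the form

$$\sum_{v,y:\ I(y|v)>-\log Q(y|v)+\sigma}N(vy)\ \le\ 2^{-\sigma}\sum_{v,y}N(v)Q(y|v)=n2^{-\sigma}. \tag{5}$$

Call a row *regular* if, for each of its cells $u_t$ and all $0\le d'\le d\le2L$, with indices taken cyclically,

$$I\big(x(t-r,t]\ \big|\ x(t-r-d,t-r]\big)\le I\big(x(t-r,t]\ \big|\ x(t-r-d',t-r]\big)+\sigma, \tag{6}$$

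$$I\big(u_t\ \big|\ x(t-d,t]\big)\le wh_t+3\sigma. \tag{7}$$

For (6), apply (5) with the empirical distribution given the shorter context. For (7), apply it with $Q(u)=N(u)/n$ and with the uniform distribution. We find that $O(nL^22^{-\sigma})=o(n/\ell)$ rows are irregular.

*Step 2: Parsing.* Consider a run $x(s,s']$ in a regular row, and a multiple $a$ of $w$ in $[s+L,s'-2L]$. Say that a multiple $t$ of $w$ *serves* $a$ if

$$a+r+w\le t\le a+2L-w,\qquad h_t>0,\qquad I\big(x(t-r,t]\ \big|\ x(a,t-r]\big)\ge2\log D.$$

We claim that, for large $n$,

$$\sum_{t\text{ serves }a}wh_t\ \ge\ \nu':=\nu-\nu^{0.9}. \tag{8}$$

The word $x(a,a+2L]$ contains a rare block. So the nonnegative numbers $I(u_t\,|\,x(a,t])$, summed over its cells, total at least $\nu-\log\tau$. By (7), the cells with $t<a+r+w$ contribute $O(r)$.

Divide the other cells into consecutive groups of at most $r/w$, forming $O(L/r)$ groups. In a group, take the last $t$ that violates the third condition, if any. The earlier cells of the group lie in $x(t-r,t]$. Hence the violating cells of this group contribute at most $2\log D+O(w)$.

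Every remaining cell either serves $a$ or has $h_t=0$. Applying (7) to these cells, we see that the left side of (8) is at least

$$\nu-\log\tau-O\big(r+(L/r)\log D+(L/w)\sigma\big)\ \ge\ \nu-\nu^{0.8+o(1)}.$$

This proves the claim.

Let $J_t$ be the smallest interval containing the points served by $t$. By (8), the weights $\xi_t=wh_t/\nu'\le1$ on the intervals $J_t$ fractionally cover all the points $a$. The incidence matrix of points and intervals is totally unimodular, so every fractional cover with weights in $[0,1]$ is a convex combination of integral covers [12, Ch. 19]. Independently for each run, choose a random integral cover that contains $J_t$ with probability $\xi_t$.

Start at $t_0=s+L$. As long as $t_i\le s'-2L$, choose $t_{i+1}$ so that $J_{t_{i+1}}$ belongs to the cover and contains $t_i$. Call $t_1,t_2,\dots$ *breakpoints*, and call $x(t_i,t_{i+1}]$ a *phrase*. Every phrase, and the cell of every breakpoint, lies within the run.

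Write a phrase as $vy$ with $|y|=r$, and call $v$ its *word* and $y$ its *window*. The left end of $J_{t_{i+1}}$ is served by $t_{i+1}$, so (6) gives

$$N(vy)\le N(v)/D. \tag{9}$$

Also $|v|\ge w$, and by (6) the inequality (9) remains true when up to $w$ initial letters are deleted from $v$.

Independently, declare each breakpoint $t$ an *exit* with probability $\min\{1,\kappa\phi(h_t)/h_t\}$. This is at least $\min\{1,\kappa\}$, so a given row contains $\sigma$ consecutive breakpoints that are not exits with probability $o(1)$. Cancel all breakpoints and phrases of such rows. In the other rows, cancel those that are not at or before an exit.

Let $B$ be the number of remaining breakpoints, and $B_0$ the number of these that are not exits. Then

$$EB\le\frac{n\log\alpha}{\nu'},\qquad EB_0\le\frac W{\nu'},\qquad E\sum_{\text{exits}}\frac1{\phi(h_t)}\le\frac{\kappa n}{\nu'}.$$

These three quantities and the number of cancelled rows are sums of independent contributions from the rows. Each contribution is at most a fixed power of $\nu$, because $h_t\ge1/w$ at a breakpoint. By Chebyshev's inequality, we can fix an outcome with $o(n/\ell)$ cancelled rows and

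$$B=O(n/\nu),\qquad \nu B_0\le W+o(n),\qquad \sum_{\text{exits}}\frac1{\phi(h_t)}\le(\kappa+o(1))\frac n\nu. \tag{10}$$

*Step 3: Trees.* For each of the $O(w)$ possible values $h>0$, consider the exits with $h_t=h$. While the unassigned ones have at least $4\alpha\Gamma^2w2^{wh}$ distinct cells, apply Lemma 2 to these cells with $G=\Gamma^2$. Let $\mu_T$ be the least number of unassigned exits having a given cell of $U_T$. For each $u\in U_T$, assign $\mu_T$ exits with cell $u$ to $T$. Trees from different applications are regarded as different.

Each application exhausts a cell, so there are at most $\alpha^w$ trees. Since $|U_T|\ge\phi(h)|T|$ and $|U_T|\ge\Gamma^2$,

$$\sum_T\mu_T|T|\le(\kappa+o(1))\frac n\nu,\qquad \sum_T\mu_T\le\frac B{\Gamma^2}. \tag{11}$$

A cell with $h_t=h>0$ occurs at most $n2^{-wh-\sigma}$ times. Hence only $O(n\Gamma^2w^22^{-\sigma})$ exits remain unassigned.

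For an assigned exit $t$, define $e_t$ so that $u_t$ leaves its tree at $x(t,e_t]$. For an unassigned exit, put $e_t=t+1$. The *segment* of $t$ extends to $e_t$ from the preceding point $e_{t'}$ of the row, or from the end of the anchor if $t$ is the first exit of the row.

Up to position $t$, the segment consists of at most $\sigma$ phrases, the first possibly shortened by at most $w$ letters. A phrase that begins a run may be preceded by a *passage* of letters belonging to no phrase. Every passage ends with a whole rare block, namely the first block of that run.

*Step 4: Routing.* The *plan* of a segment with an assigned exit specifies its tree and the positions, within the row, of its passages, words and windows. There are at most $\alpha^w\ell^{O(\sigma)}=2^{O(w)}$ plans.

We describe a machine that reads each such segment up to its exit $t$. In the last window, the state is the tree $T$ together with the number of letters left, and the letters are equiprobable. When no letters are left, the machine is at a sink, also denoted by $T$. Before the last window, the state consists of the plan, the position in the row, and the following memory.

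1. In a word at the start of the segment, the memory is the entire word. Its next letter has probability 1.
2. In any other word, the memory is the part $v'$ read so far. The letter $a$ has probability $N(v'a)/N(v')$, so the whole word has probability at least $1/n$.
3. In a window, the memory is blank and the letters are equiprobable.
4. In a passage, the memory is the part of the current block read so far, provided that the block began in the passage and this part is a prefix of a frequent block. Otherwise it is blank.

In case 4, whole blocks are given the equal mixture of the uniform distribution on $A^L$ and the uniform distribution on the frequent blocks (only the former if no block is frequent). The memory determines the conditional probabilities of this mixture, and at a blank the letters are equiprobable. A frequent block then costs at most $\nu+1$ bits. Any block, or final part of a block, costs at most $L\log\alpha+1$ bits.

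Keep only the states and edges that the segments use. The resulting graph is deterministic and acyclic. Each segment defines a route, which we mark with its cell $u_t$. We now bound the sum of $c_b$ over the states with a fixed plan and position.

In cases 1 and 2, routes that share a state and a continuation give distinct occurrences of the same phrase $vy$. If the memory is $v'$, then (9) gives $c_b\le N(v')/D$. These bounds sum to at most $n/D$.

At the state with blank memory, the continuation contains a whole phrase. Thus $c_b\le n/D$, again by (9).

At a nonblank state of a passage, the memory and the continuation together contain a rare block. Thus $c_b\le\tau$, and there are at most $n/(\tau D)$ such states.

Finally, a state in a last window leading to $T$ has $c_b\le\mu_T$. By (11),

$$\Gamma\sum_bc_b\ \le\ \Gamma\,2^{O(w)}\ell\,\frac{2n}D+\frac{rB}\Gamma=o(n/\nu).$$

Apply Lemma 3 with $\epsilon=1/\nu$, giving each copy the letter probabilities of its original. Make each copy of a sink $T$ the root of a new copy of the tree $T$, with equiprobable letters. Segments routed to the same copy have different cells in $U_T$. Each of them therefore ends with a transition that is used nowhere else. By (11), the number of states in the trees is at most

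$$(1+1/\nu)\sum_T\mu_T|T|+\alpha^w\Gamma^2w\ \le\ (\kappa+o(1))\,n/\nu.$$

Give each unassigned or unrouted segment its own chain of at most $\ell$ states, which emits it with probability 1. These chains have $O(\ell n\Gamma^2w^22^{-\sigma}+B\ell^2\nu/\Gamma)=o(n/\nu)$ states in all. Every segment now has an entry state, and a final transition of its own whose target is still free.

*Step 5: Joining the segments.* Color the anchors with $1,\dots,\tau$ so that equal anchors have different colors. Letters outside the segments are read in *background* states. Such a state holds a color in $\{0,\dots,\tau\}$, a flag, the position modulo $\ell$, and a memory as in case 4. The letter probabilities are those of case 4.

The flag is raised at the start of each row. While it is raised, the memory also retains any prefix of an anchor that has the current color and occupies the current block position in its own row. The transition that completes such an anchor is left free. The number of background states is

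$$O\big(\tau\ell\,(1+n/(\tau D))+Ln/\ell\big)=o(n/\nu).$$

Start the machine in the background with the color of the first anchor. Direct the final transition of each anchor and each segment to the entry state of the next segment in its row. If there is no next segment, direct it to the background state for that position, with the flag lowered until the next row begins and with the color of the next anchor. Use color 0 whenever no anchor remains.

In a row, the blocks before the anchor are not rare. So no anchor transition is taken prematurely, and each is taken exactly once. Complete the unused transitions arbitrarily. The result is a unifilar source with at most $(\kappa+o(1))n/\nu$ states that reads $x$ as described.

It remains to add up $\log 1/P(x)$. A word read as in case 2 either follows a breakpoint that is not an exit or begins a run. By (10), these words cost at most $\nu(B_0+n/L)\le W+o(n)$ bits. Windows and trees cost at most $B(r+w)\log\alpha=o(n)$. Frequent blocks lie outside all phrases and trees, and cost at most $(\nu+1)n/L=o(n)$.

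The other blocks read wholly or partly in passages or in the background are:

- blocks that are neither rare nor frequent;
- blocks in irregular or cancelled rows, or after the last row;
- at most three blocks per run, namely its first and its last two;
- $O(\sigma)$ blocks per row, from phrases cancelled after the last exit.

There are $o(n/L)$ of these, so they cost $o(n)$ bits. This proves (2).

For (3), take the maximum-likelihood source for $x$ on the fixed FSM. Let $Q$ be the distribution it induces on $A^w$ when started from a uniformly chosen state. Then

$$\sum_t\log\frac1{Q(u_t)}\le n\hat H(x|S)+\frac nw\log|S|.$$

By (5) with empty context, all but $n2^{-\sigma}$ cells satisfy $w\eta_t\le\log(1/Q(u_t))+\sigma$. Hence $w\sum_t\eta_t\le n\hat H(x|S)+o(n)$. Now (3) follows from (2) and $\phi(h)\ge h$. ∎

*Proof of Theorem 1:* The function $h-\kappa\phi(h)$ is piecewise linear with nodes $\log\beta$, so its maximum is $\Phi(\kappa)\ge0$. For $\kappa>0$, the upper bounds follow from (1) and (2). For $\kappa=0$, use the uniform source. By Lemma 1, all but a vanishing fraction of the strings over $\beta$ given letters satisfy

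$$\log\min\{M_k(x),R_k(x)\}\ge n[\log\beta-(\beta-1)\kappa]-o(n).$$

Maximizing over $\beta$ and using (1) gives the lower bounds. ∎

*Proof of Theorem 3:* The smallest universal set is $\{x:R_k(x)\le\alpha^{(1-\lambda)n}\}$. If $\kappa>\kappa^*(\lambda)$, then $\Phi(\kappa)<(1-\lambda)\log\alpha$, and a) follows from Theorem 1. If $\kappa<\kappa^*(\lambda)$, then $(1-\lambda)\log\alpha+(\beta-1)\kappa<\log\beta$ for the maximizing $\beta$, and b) follows from Lemma 1. ∎
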